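# Should every task get the same number of labels? Optimal data allocation for meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Collecting data for meta-learning means dividing a budget of $b$ labels among tasks. Earlier work on MAML recommends equal shares, with a task size that does not grow with the budget. What is the right allocation when the algorithm is unrestricted and the task distribution is arbitrary? We prove that: 1) A single unequal allocation is optimal up to a factor $\log b$ for every task family, and the optimal error is determined by the learning curve of one task; 2) In mixed linear regression, equal shares are optimal up to a universal constant, with task size of order dimension times test episode length; 3) In linear classification, the optimal error is $\Theta(\log b/\sqrt b)$, and equal shares lose a power of $b$, which we compute, although tasks are exchangeable; 4) Hard families reach the optimal rate by spending most labels on large tasks, and easy families by spending most on small ones.

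## 1 Introduction

A meta-learner uses labelled examples from past tasks to solve a new task from a few shots. When labels are costly, one must decide how many tasks to collect and how many labels to give each. Cioba et al. (2021) named this the *data allocation problem*. They gave conditions under which exchangeable tasks should receive equal shares. For one-step MAML on linear regression with a Gaussian task distribution, they found that the best share is proportional to the dimension and independent of the budget.

A dataset usually outlives the algorithm it was collected for, and its task distribution is rarely known in advance. It is therefore natural to ask which allocation lets the *best* algorithm approach the Bayes-optimal few-shot learner, for an *arbitrary* task distribution. This paper answers that question. Its contributions are:

- We solve the allocation problem for every task family, up to one logarithmic factor. The solution spends equal parts of the budget on tasks with $1,2,4,8,\dots$ labels. Learning a whole task distribution then costs about as many labels as learning one task, unless one task can be learned faster than at the parametric rate (Section 4, Theorem 1).

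- For mixed linear regression in dimension $p$, with test episodes of length $r$, we compute the exact asymptotic error of every uniform allocation. The best task size is $\Theta(pr)$, and unequal sizes gain at most a universal constant (Section 5.1, Theorem 2).

- For linear classification, the best uniform allocation has error $b^{-(3p-2)/(8p-6)}$ up to logarithms, and its task size grows with the budget. The unrestricted optimum is $\Theta(\log b/\sqrt b)$. Sequential strategies cannot improve on it, and no bounded number of task sizes attains its exponent (Section 5.2, Theorems 3 and 4).

- For families with learning curve $n^{-a}$, $a\ne1/2$, we give allocations that are optimal up to constants (Section 6, Theorem 5).

## 2 Related Work

The closest work is that of Cioba et al. (2021), who fix the algorithm and, in their theory, the task distribution. The trade-off between tasks and examples has also been studied for finite mixtures of regressions (Kong et al. 2020), shared linear representations (Aliakbarpour et al. 2024) and shared bases under a pretraining budget (arXiv:2612.44279). These studies assume a structure common to the tasks. We place no restriction on their distribution.

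The view of meta-learning as prior estimation goes back to Baxter (1997). Yang, Hanneke and Carbonell (2015) bound the rate for smooth priors on a VC class, and Tian, Kong and Valiant (2017) estimate a population of coin biases. Both use equal sample sizes and estimate the prior itself. We estimate the law of a test episode, and optimize over all allocations.

The telescoping estimator in Theorem 1 is the multilevel Monte Carlo method of Heinrich (2001) and Giles (2008). Creutzig et al. (2009) proved that multilevel sampling can beat single-level sampling in infinite-dimensional integration. Our contribution is to show that this method solves the label allocation problem, through lower bounds against all learning algorithms, and to determine what uniform allocation achieves.

The exponent in Theorem 3 extends the cube-root rate of interval censoring (Groeneboom and Wellner 1992), and is related to approximation by averages of halfspaces (Makovoz 1996). Other borrowed tools are credited where they are used.

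## 3 Meta-learning

A *task* is a probability density $\tau$ of examples $z=(x,y)$, with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space. A *task family* $\mathcal T$ is any set of tasks with $\|\tau\|\le1$, where $\|\cdot\|$ is the $L^2$ norm. This covers classification with a finite label set $\mathcal Y$ and a common input distribution $D$, with or without label noise: take $\lambda$ to be $D$ times counting measure. After rescaling $\lambda$, it also covers regression with a bounded noise density. The learner knows $\mathcal T$ and $\lambda$.

During *meta-training*, $m$ tasks are drawn independently from an unknown distribution $G$ on $\mathcal T$, and task $i$ supplies $n_i$ independent examples.

During *meta-testing*, a new task supplies an *episode* of $r$ examples, namely $r-1$ shots and a query. The episode has density
$$P_G=\mathbb E_{\tau\sim G}\,\tau^{\otimes r},$$
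which determines the Bayes-optimal few-shot learner for every loss.

The meta-learner outputs an estimate $Q$ of $P_G$. Its test loss is the quadratic score $\|Q\|^2-2\,\mathbb E\,Q(z_1,\dots,z_r)$, which exceeds that of an oracle knowing $G$ by $\|Q-P_G\|^2$. The error $R(\mathbf n)$ of an allocation $\mathbf n=(n_1,\dots,n_m)$ is defined by
$$R(\mathbf n)^2=\inf_Q\sup_G\mathbb E\|Q-P_G\|^2. \tag{1}$$
In classification we also use
$$R_1(\mathbf n)=\inf_Q\sup_G\mathbb E\|Q-P_G\|_1\le|\mathcal Y|^{r/2}R(\mathbf n). \tag{2}$$

The second quantity controls few-shot accuracy. Fix any loss with values in $[0,1]$, and let $L_Q$ and $L_P$ be the episode losses of the rules that are optimal under $Q$ and $P_G$. Then
$$\int(L_Q-L_P)P_G\le\int(L_Q-L_P)(P_G-Q)\le\|Q-P_G\|_1. \tag{3}$$

We write $R(m,n)$ and $R_1(m,n)$ for the *uniform* allocation of $n$ labels to each of $m$ tasks.

## 4 The data allocation problem

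Given a budget $b$, we seek
$$R^\star(b)=\min\Big\{R(\mathbf n):\ \sum_i n_i\le b\Big\},$$
where the number of tasks is free.

The answer depends on the *learning curve* $s(n)$, the error of learning a single task from $n$ examples:
$$s(n)^2=\inf_Q\sup_{\tau\in\mathcal T}\mathbb E\|Q-\tau^{\otimes r}\|^2,\qquad V(b)=\max_{0\le n\le b}(n+1)\,s(n)^2 .$$
The map $\tau\mapsto\tau^{\otimes r}$ is $r$-Lipschitz on the unit ball. Hence $s$ is at most $r$ times the ordinary learning curve, which is the case $r=1$.

Let $\ell=\lceil\log_2 2b\rceil$. The *dyadic allocation* contains $m_j=\lfloor b/(\ell2^j)\rfloor$ tasks of size $2^j$, for $j=0,1,\dots$. It depends only on the budget.

**Theorem 1.** *For every task family, every $r\ge1$ and every $b\ge1$,*
$$\frac{V(b)}{8b}\ \le\ R^\star(b)^2\ \le\ R(\mathrm{dyadic})^2\ \le\ \frac{18\,\ell^2\,V(b)}{b}.$$

*Proof.* See Appendix A. ∎

If $(n+1)s(n)^2$ is nondecreasing up to constants, then $V(b)/b\asymp s(b)^2$. In that case an arbitrary distribution of tasks can be learned almost as accurately as one task that receives the entire budget.

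The logarithmic gap cannot be closed in terms of $s$ alone. Linear regression attains the lower bound (Theorem 2), and linear classification attains the upper bound (Theorem 4).

### 4.1 Attaining the optimum

Take any single-task learner whose root mean squared error is at most a nonincreasing function $s(n)$. Let $Q_j$ be its output on the first $2^j$ examples of a task, and $Q_{-1}$ its output on no data. Given $m_j\ge1$ tasks of size $2^j$ for $0\le j\le J$, set
$$Q=Q_{-1}+\sum_{j=0}^J\frac1{m_j}\sum_{\text{tasks of size }2^j}(Q_j-Q_{j-1}).$$
The many small tasks sample the task distribution, and the few large ones correct the bias of the smaller ones.

The sum telescopes in expectation, so $\mathbb EQ=\mathbb EQ_J$. By Jensen's inequality, the bias is at most $s(2^J)$. Different tasks are independent, and $\mathbb E\|Q_j-Q_{j-1}\|^2\le4s(\lfloor2^{j-1}\rfloor)^2$. Therefore
$$\mathbb E\|Q-P_G\|^2\le s(2^J)^2+4\sum_{j=0}^J\frac{s(\lfloor2^{j-1}\rfloor)^2}{m_j}. \tag{4}$$
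This meta-learner calls the single-task learner twice per task.

## 5 Solving the uniform allocation

We now ask when equal shares suffice. Both models below have inputs $x\sim\mathcal N(0,I_p)$, and a task parameter $\theta$ with an arbitrary distribution.

### 5.1 Mixed linear regression

Let $y\mid x\sim\mathcal N(\theta\cdot x,1)$ with $\theta\in\mathbb R^p$. Other known noise and input variances reduce to this case by rescaling. We take $\lambda$ to be the input distribution times $dy/(2\sqrt\pi)$, so that every task has norm one.

For $n\ge p$, let $W\sim\chi^2_{n-p+1}$, and let $U$ be the product of independent $\chi^2_r$ and $\chi^2_p$ variables. Define
$$\varphi(t)=\mathbb E\,e^{-t/(2W)},\qquad A(n)=\mathbb E\frac1{\varphi(U)} .$$
For $n<p$, set $A(n)=\infty$.

**Theorem 2.** *In mixed linear regression:*

*(a) For all $m$ and $n$, $R(m,n)^2\le A(n)/m$. For each $n$, $\lim_{m\to\infty}mR(m,n)^2=A(n)$.*

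*(b) $A(n)$ is finite exactly when $n\ge2p+r$, and always $A(n)\ge e^{pr/(2n)}$.*

*(c) For all sufficiently large budgets, every optimal uniform task size $n^\star$ minimizes $nA(n)$, and $pr/11\le n^\star\le20pr$.*

*(d) There is a universal $c>0$ such that, for $b\ge5pr$ and $n_0=pr+2p+r+1$,*
$$c\,\frac{pr}{b}\le R^\star(b)^2\le R(\lfloor b/n_0\rfloor,n_0)^2\le40\,\frac{pr}{b}.$$

*Proof.* See Appendix B. ∎

A constant optimum proportional to the dimension, which Cioba et al. found for MAML, thus persists for the best algorithm under criterion (1). The optimum is also proportional to the episode length. Giving training tasks exactly the length of a test episode, $n=r$, does not even attain the rate $b^{-1/2}$.

### 5.2 Few-shot linear classification

Now let $y=\operatorname{sign}(\theta\cdot x)$, with $\theta\ne0$ and $p\ge2$. Here and in Appendices C–E, the constants $c,C>0$ and those implied by $\lesssim$ depend only on $p$ and $r$.

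**Theorem 3.** *Let $\beta=p/(4p-2)$ and*
$$\epsilon(m,n)=\frac1{\sqrt m}+\frac1n\Big(\frac nm\Big)^{\beta}.$$
*In linear classification,*
$$c\,(\log2mn)^{-1/2}\,\epsilon(m,n)\le R_1(m,n)\le C\,(\log2mn)^{(p-1)/2}\,\epsilon(m,n).$$
*The lower bound holds for all $m$ and $n$, and the upper bound for $n\ge3r$.*

*Proof.* See Appendices C and D. ∎

At a fixed budget $b=mn$, the first term increases with $n$ and the second decreases. Balancing them gives, up to logarithms,
$$n^\star=b^{\frac{p-1}{4p-3}},\qquad R_1=b^{-\frac{3p-2}{8p-6}}. \tag{5}$$
The error exponent is $2/5$ in the plane, and decreases to $3/8$ as $p$ grows. Unequal allocations do better.

**Theorem 4.** *Let $b\ge2$.*

*(a) For noiseless classification with any class of VC dimension $v\ge1$ and any input distribution,*
$$R_1(\mathrm{dyadic})\le6\ell\sqrt{rv(r+1)^v/b}.$$

*(b) In linear classification, every allocation has $R_1\ge c\log b/\sqrt b$. This remains true if the task supplying each new example is chosen after seeing all earlier examples.*

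*(c) In linear classification, every allocation with at most $K$ distinct task sizes has*
$$R_1\ge c\,b^{-\frac12+\frac1{16(K+1)}}(\log b)^{-1/2}.$$

*Proof.* For (a), the one-inclusion algorithm has expected classification error at most $v/(n+1)$ after $n$ examples (Haussler, Littlestone and Warmuth 1994). If two classifiers disagree with probability $\rho$, their episode densities are at squared distance at most $2r\rho$. So $V(b)\le2rv$, and Theorem 1 bounds the $L^2$ error by $6\ell\sqrt{rv/b}$.

Set $Q$ to zero on label vectors that the class cannot produce. By Sauer's lemma, at most $(r+1)^v$ vectors remain for each input tuple. Cauchy–Schwarz then gives (a).

Part (b) is proved in Appendix E, and part (c) in Appendix D. ∎

Reaching error $\varepsilon$ therefore takes $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ labels. With equal shares it takes between $\varepsilon^{-5/2}$ and $\varepsilon^{-8/3}$, up to logarithms.

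Cioba et al. derive the global optimality of equal shares from permutation invariance together with an averaging inequality. Since $R_1$ is permutation invariant, invariance alone does not make equal shares even approximately optimal.

The lower bounds in Theorems 3 and 4 are proved for the excess classification error with no shots. They also hold for the excess error with $r-1$ shots if each input is replaced by an uninformative one with probability $1/2$. Such training data can be simulated from the original data, and with probability $2^{-r}$ the query is the only informative input of an episode.

## 6 Easy vs hard task families

Suppose that the learning curve is a power law with exponent $a$. We call the family *hard* if $a<1/2$ and *easy* if $a>1/2$.

**Theorem 5.** *Let $s(n)\asymp(n+1)^{-a}$, with $a>0$ and $a\ne1/2$. Then $R^\star(b)\asymp b^{-\min(a,1/2)}$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, we may assume that $b$ is large. Take $J=\lfloor\log_2cb\rfloor$ and
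$$m_j=\big\lceil c\,b^{\min(1,\,1/2+a)}\,2^{-j(1/2+a)}\big\rceil,\qquad0\le j\le J.$$
Summing a geometric series gives $\sum_j2^jm_j\le b$ for small enough $c$. By (4), the squared error is at most a constant times
$$b^{-2a}+b^{-\min(1,\,1/2+a)}\sum_{j\le J}2^{j(1/2-a)}\asymp b^{-\min(2a,1)}.\qquad∎$$

Up to rounding, tasks of size $n$ receive a share of the budget proportional to $n^{1/2-a}$. For a hard family most labels go to the largest tasks, and for an easy family most go to the smallest. This agrees with the observation of Cioba et al. that harder tasks favour larger sizes.

## 7 Discussion

The dyadic allocation is a safe default: for any task family, its error is within a logarithmic factor of the best possible. Equal shares carry no such guarantee. They are optimal up to a constant in linear regression, where a task of bounded size gives an unbiased estimate of its episode law with finite variance. In linear classification they leave an error that more tasks reduce only slowly.

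The results have limits. They are worst-case over $G$, and a restricted class of task distributions may favour another allocation. Theorem 2 concerns the quadratic score of an episode, not the squared error of a point prediction. Theorem 3 has logarithmic gaps, and the classification constants are not optimized in $p$ or $r$. Finally, inputs are always drawn at random, so active choice of inputs is not covered.

## Appendix A. Optimal allocation for a general task family

Projection onto the unit ball cannot increase the error. Single-task estimators may therefore be taken in the unit ball of $L^\infty(\lambda^n;L^2(\lambda^r))$. This set is convex and weak* compact, and the risk at each task is convex and lower semicontinuous on it. By the minimax theorem (Sion 1958), the infimum defining $s(n)^2$ is attained, and equals the supremum of the Bayes risks over finitely supported priors.

**Upper bound.** Let $J$ be the largest index with $m_J\ge1$, and write $V=V(b)$. There are at most $\ell$ levels, so the dyadic allocation respects the budget. We have
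$$m_j\ge\frac b{\ell2^{j+1}},\qquad s(\lfloor2^{j-1}\rfloor)^2\le\frac V{2^{j-1}},\qquad s(2^J)^2\le\frac V{2^J}\le\frac{2\ell V}b .$$
Substituting in (4) gives at most $(2\ell+16\ell^2)V/b\le18\ell^2V/b$.

**Lower bound.** Fix an allocation, an integer $0\le n\le b$, and a finitely supported prior $\nu$ on $\mathcal T$. Let $B(t)$ be its Bayes risk for estimating $\tau^{\otimes r}$ from $t$ examples. This function is nonincreasing.

Put $M=\lceil2b/(n+1)\rceil\le4b/(n+1)$. Draw $\tau_1,\dots,\tau_M$ independently from $\nu$, and let $G=M^{-1}\sum_l\delta_{\tau_l}$. Tell the learner the index $l$ of each training task.

The total number $N_l$ of examples from $\tau_l$ is independent of $\tau_1,\dots,\tau_M$, and has mean at most $(n+1)/2$. Thus $N_l\le n$ with probability at least $1/2$.

The $\tau_l$ remain independent given the data. So the Bayes risk for $P_G=M^{-1}\sum_l\tau_l^{\otimes r}$ is
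$$\frac1{M^2}\sum_l\mathbb EB(N_l)\ge\frac{B(n)}{2M}\ge\frac{(n+1)B(n)}{8b}.$$
Taking the supremum over $\nu$ and $n$ proves Theorem 1. ∎

## Appendix B. Uniform allocation in mixed linear regression

### B.1 Fourier form of the loss

Gaussian integration gives
$$\langle\tau_\theta^{\otimes r},\tau_{\theta'}^{\otimes r}\rangle=\big(1+|\theta-\theta'|^2/2\big)^{-r/2}=\mathbb E_\omega e^{i\omega\cdot(\theta-\theta')}. \tag{6}$$
Here $\omega=|g|\,g'/\sqrt2$, for independent standard Gaussian vectors $g\in\mathbb R^r$ and $g'\in\mathbb R^p$. In particular, $2|\omega|^2$ has the law of $U$.

Let $w$ be the density of $\omega$. By (6), the map $\tau_\theta^{\otimes r}\mapsto e^{i\omega\cdot\theta}$ extends to an isometry of closed real linear spans. Estimates may be projected onto these spans. Problem (1) is therefore equivalent to estimating the characteristic function of $G$ in $L^2(w)$.

### B.2 Upper bound in (a)

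Let $n\ge p$, and let $X$ and $\mathbf y$ be the design matrix and the labels of one task. Put $v=X(X^TX)^{-1}\omega$. By a standard property of Wishart matrices, $|\omega|^2/|v|^2\sim\chi^2_{n-p+1}$. Hence
$$\mathbb E\,e^{-|v|^2}=\varphi_\omega,\qquad\text{where }\varphi_\omega=\varphi(2|\omega|^2).$$

Following the weighting of Delaigle and Meister (2008), define
$$Y(\omega)=\exp\big(iv\cdot\mathbf y-|v|^2/2\big)/\varphi_\omega .$$
Since $\mathbb E[e^{iv\cdot\mathbf y}\mid X,\theta]=e^{i\omega\cdot\theta-|v|^2/2}$, we have $\mathbb E[Y\mid\theta]=e^{i\omega\cdot\theta}$ and $\mathbb E|Y|^2=1/\varphi_\omega$. The average of $Y$ over $m$ tasks has risk at most $A(n)/m$.

### B.3 Lower bound in (a)

Let $n\ge p$. Fix an even continuous function $w_0$ with $0\le w_0\le w$, whose support is compact and avoids the origin. It suffices to prove
$$\liminf_{m\to\infty} mR(m,n)^2\ge\int\frac{w_0(\omega)}{\varphi_\omega}\,d\omega, \tag{7}$$
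and then let $w_0$ increase to $w$.

Fix $a>0$ and put $\Delta=(\pi/a)^p$. From each pair of opposite points of $(\pi/a)\mathbb Z^p$ in the support of $w_0$, choose one point $\omega_j$. For small $t,t'$, consider the densities
$$(2a)^{-p}\Big(1+\sum_j t_j\cos(\omega_j\cdot\theta)+t_j'\sin(\omega_j\cdot\theta)\Big),\qquad\theta\in[-a,a]^p .$$

Let $S_{\pm j}(\omega)=(2a)^{-p}\int_{[-a,a]^p}e^{i(\omega\mp\omega_j)\cdot\theta}d\theta$. By Plancherel's theorem, the functions
$$u_j=\frac{S_j+S_{-j}}{\sqrt{2\Delta}},\qquad u_j'=\frac{i(S_j-S_{-j})}{\sqrt{2\Delta}}$$
are orthonormal in $L^2(d\omega)$. The characteristic function is affine in $(t,t')$, with derivatives $\sqrt{\Delta/2}\,u_j$ and $\sqrt{\Delta/2}\,u_j'$.

Multiply the characteristic function by $\sqrt{w_0}$, and take its real coordinate along $u_j$. This coordinate has slope
$$c_j=\sqrt{\Delta/2}\int\sqrt{w_0}\,|u_j|^2\,d\omega$$
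in $t_j$. Define $c_j'$ in the same way.

Give the parameters independent smooth priors of width $m^{-1/4}$, each with Fisher information $O(\sqrt m)$. Van Trees' inequality (Gill and Levit 1995) bounds the mean squared error of an affine function from below by its squared slope, divided by the sum of the average data information and the prior information. Apply it to each coordinate, with the other parameters fixed, and sum by Bessel's inequality:
$$\liminf_{m\to\infty} mR(m,n)^2\ge\sum_j\Big(\frac{c_j^2}{I_j}+\frac{c_j'^2}{I_j'}\Big). \tag{8}$$
Here $I_j$ and $I_j'$ are the Fisher informations of one task at $t=t'=0$. The scores are the posterior means of the cosine and the sine, so
$$I_j+I_j'=\mathbb E\,\big|\mathbb E[e^{i\omega_j\cdot\theta}\mid X,\mathbf y]\big|^2 .$$

Now let $a\to\infty$. The posterior is a Gaussian with covariance $(X^TX)^{-1}$, conditioned on the cube. The Gaussian mass of the cube tends to one in probability. Thus $I_j+I_j'=\varphi_{\omega_j}+o(1)$, uniformly in $j$.

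The densities $|u_j|^2$ and $|u_j'|^2$ concentrate at $\pm\omega_j$. So $c_j^2$ and $c_j'^2$ both equal $(\Delta/2)(w_0(\omega_j)+o(1))$, again uniformly.

Since $1/I+1/I'\ge4/(I+I')$, the sum in (8) is at least
$$\sum_j\frac{2\Delta\,w_0(\omega_j)}{\varphi_{\omega_j}}-o(1).$$
This is a Riemann sum for the integral in (7), which proves (7).

For $n<p$, use $R(m,n)\ge R(m,p)$ and the fact, shown next, that $A(p)=\infty$.

### B.4 Evaluation of the constant

Let $\gamma=(n-p+1)/2$, and let $I_\gamma$ and $K_\gamma$ now denote the modified Bessel functions. Their integral and series formulas give
$$\varphi(u^2)=\frac{2(u/2)^\gamma K_\gamma(u)}{\Gamma(\gamma)},\qquad \Psi(u^2):=\sum_{j\ge0}\frac{(u^2/4)^j}{j!\,(\gamma)_j}=\Gamma(\gamma)(u/2)^{1-\gamma}I_{\gamma-1}(u),$$
where $(\gamma)_j$ is the rising factorial. So $\varphi\Psi=uI_{\gamma-1}K_\gamma$.

The Wronskian identity $u(I_{\gamma-1}K_\gamma+I_\gamma K_{\gamma-1})=1$ shows that $\varphi\Psi\le1$. For $\gamma\ge1$ we have $I_\gamma\le I_{\gamma-1}$ and $K_{\gamma-1}\le K_\gamma$, so also $\varphi\Psi\ge1/2$. Hence $A(n)\ge H$, and $A(n)\le2H$ when $\gamma\ge1$, where
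$$H=\mathbb E\Psi(U)=\sum_{j\ge0}\frac{(r/2)_j(p/2)_j}{j!\,(\gamma)_j}.$$

By Gauss's summation theorem, this series converges exactly when $\gamma>(r+p)/2$, that is, when $n\ge2p+r$. In that case
$$\log H=\log\frac{\Gamma(\gamma)\Gamma(\gamma-\frac{r+p}2)}{\Gamma(\gamma-\frac r2)\Gamma(\gamma-\frac p2)}=\int_0^{r/2}\!\!\int_0^{p/2}(\log\Gamma)''(\gamma-t-t')\,dt\,dt'.$$
We have $(\log\Gamma)''(x)\ge1/x$, which proves (b). For $x>1$ we also have $(\log\Gamma)''(x)\le1/(x-1)$. This gives $A(n_0)\le2\sqrt e<4$.

### B.5 Proof of (c) and (d)

Mix two tasks whose episode densities are at distance at least one, with weights $\frac12\pm c/\sqrt m$. For small $c$, the two choices of sign cannot be reliably distinguished even if all $m$ tasks are revealed. So $R(m,n)^2\ge c'/m\ge c'n/b$, for a universal $c'>0$.

Comparison with $n_0$ shows that optimal uniform sizes stay bounded as $b\to\infty$. By (a), they eventually minimize $nA(n)$. Since $n_0\le5pr$, a minimizer satisfies $ne^{pr/(2n)}\le20pr$. This proves (c).

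The upper bound in (d) follows from $A(n_0)<4$ and $\lfloor b/n_0\rfloor\ge b/(2n_0)$.

For the lower bound, let $G=\delta_\theta$ with $\theta\sim\mathcal N(0,I_p/b)$, and give the learner $b$ examples. The posterior covariance is $(bI_p+X^TX)^{-1}$. Its trace is at least $p^2/(bp+\|X\|_F^2)$, and so at least $p/(3b)$ with probability at least $1/2$.

By the Paley–Zygmund inequality, two independent posterior draws then satisfy $|\theta-\theta'|^2\ge p/(3b)$ with probability at least $1/12$. By (6), the Bayes risk is
$$\mathbb E\big[1-(1+|\theta-\theta'|^2/2)^{-r/2}\big]\ge c\min(1,pr/b).\qquad∎$$

## Appendix C. Upper bound for uniform allocation in classification

Write $d=p-1$ and $\ell_0=\log2mn$. Take parameters on the unit sphere, with the angle as distance. Let $F_\theta=\tau_\theta^{\otimes r}$, which is the indicator that $\theta$ produces the labels of the episode.

Split each task into three parts, each made of $t=\lfloor n/(3r)\rfloor$ episodes. We estimate $m^{-1}\sum_iF_{\theta_i}$, whose expected distance from $P_G$ is $O(m^{-1/2})$.

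**Step 1: locating each task.** Let $\hat\theta_i$ be consistent with the first part of task $i$. In a class of VC dimension $p$, with probability $1-\alpha$, every hypothesis consistent with $N$ examples has error $O((p\log2N+\log(1/\alpha))/N)$ (Blumer et al. 1989). So, with probability at least $1-1/(mn)$, every $\theta_i$ lies in the cap of radius $\delta=C\ell_0/n$ around $\hat\theta_i$.

Condition on the tasks and their first parts, on this event. It remains to estimate
$$B=\frac1m\sum_ie_i,\qquad e_i=F_{\theta_i}-F_{\hat\theta_i}.$$

Let $\Omega_i$ be the set of input tuples whose labels are not constant over cap $i$. It has probability $O(\delta)$, and $e_i$ vanishes outside it. Define the known weight and inner product
$$w=\delta+\frac1m\sum_i1_{\Omega_i},\qquad\langle f,g\rangle_w=\int\frac{fg}w\,d\lambda^r.$$
Since $\int w\,d\lambda^r\lesssim\delta$ and $w\ge\delta$,
$$\|f\|_1^2\lesssim\delta\|f\|_w^2\le\|f\|^2. \tag{9}$$

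For any function $f$, a fresh episode $(\mathbf x,\mathbf y)$ of task $i$ gives the statistic
$$Y_i(f)=f(\mathbf x,\mathbf y)-f(\mathbf x,\hat{\mathbf y}),$$
where $\hat{\mathbf y}$ are the labels predicted by $\hat\theta_i$. It satisfies
$$\mathbb EY_i(f)=\langle e_i,f\rangle,\qquad\mathbb EY_i(f)^2\le2\int1_{\Omega_i}f^2\,d\lambda^r. \tag{10}$$

**Step 2: a correction within each task.** Let $L\ge1$ and $k=nL$. Each cap has a $1/k$-net of size $O((\delta k)^d)$. Let $\Pi_i$ be the orthogonal projection onto the span of the functions $F_u-F_{\hat\theta_i}$, for $u$ in this net. Then
$$\|(I-\Pi_i)(F_\theta-F_{\hat\theta_i})\|^2\lesssim1/k\qquad\text{for every }\theta\text{ in cap }i. \tag{11}$$

Estimate the coordinates of $\Pi_ie_i$ in an orthonormal basis, by averaging $Y_i$ over the second part. Let $S$ be the mean of the resulting estimates over tasks. By (10) and independence, the error $\xi=S-m^{-1}\sum_i\Pi_ie_i$ satisfies
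$$\mathbb E\|\xi\|^2\lesssim\frac{(\ell_0L)^d}{mn}.$$

**Step 3: a correction shared by all tasks.** This step is convex aggregation (Juditsky and Nemirovski 2000). Let $\mathcal Z$ consist of the functions $(I-\Pi_i)(F_u-F_{\hat\theta_i})$, for all $i$ and all $u$ in a $1/m$-net of cap $i$. It has $O(m^{d+1})$ elements. Since
$$B-S=\frac1m\sum_i(I-\Pi_i)e_i-\xi,$$
the squared distance from $B-S$ to the convex hull of $\mathcal Z$ is $O(\|\xi\|^2+1/m)$.

Fix $f\in\mathcal Z$. The third parts give $N=mt$ independent variables $Y_i(f/w)$, whose average mean is $\langle B,f\rangle_w$. By (10) and (11), their average second moment is at most $v=C/(k\delta)$.

Clip these variables at $\pm\sqrt{Nv/\ell_0}$ and average them. The bias is at most $\sqrt{v\ell_0/N}$. Bernstein's inequality bounds the deviation by a constant times the same quantity, simultaneously over $\mathcal Z$, with probability at least $1-1/(mn)$. Subtracting $\langle S,f\rangle_w$ gives numbers $\hat c_f$ with
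$$\max_{f\in\mathcal Z}\big|\hat c_f-\langle B-S,f\rangle_w\big|\lesssim\sqrt{v\ell_0/N}\lesssim(km)^{-1/2}.$$

Choose $Z=\sum_f\alpha_ff$ to minimize $\|Z\|_w^2-2\sum_f\alpha_f\hat c_f$ over probability vectors $\alpha$. Up to an additive constant, this objective is uniformly within $O((km)^{-1/2})$ of $\|Z-(B-S)\|_w^2$. By (9),
$$\|S+Z-B\|_1^2\lesssim\|\xi\|^2+\frac1m+\frac{\delta}{\sqrt{km}} .$$

**Conclusion.** Output $m^{-1}\sum_iF_{\hat\theta_i}+S+Z$, clipped to $[0,1]$. The failure events contribute $O(1/(mn))$. Hence
$$R_1(m,n)^2\lesssim\frac1m+\frac{(\ell_0L)^d}{mn}+\frac{\ell_0}{n\sqrt{nLm}} .$$
If $m\ge n$, take $L=(m/n)^{1/(2d+1)}$. The last two terms are then $O(\ell_0^d\,n^{-2}(n/m)^{2\beta})$, because $2\beta=(d+1)/(2d+1)$. If $m<n$, take $L=1$, and they are $O(\ell_0^d/m)$. ∎

## Appendix D. Lower bounds for a fixed allocation

Let $g(x)=\mathbb E[y\mid x]$ for a random task. A classifier $f$ that uses no shots has excess error
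$$\tfrac12\big(\|g\|_1-\langle f,g\rangle\big), \tag{12}$$
where norms refer to the input distribution. Marginalizing $Q$ to one example and applying (3) shows that a lower bound on (12), valid for all learners, is a lower bound on $R_1$.

### D.1 A bound for any allocation

Put $d=p-1$ and $q=d+2$. Let $k$ be a multiple of $q$, and let $1\le L\le k$ be an integer. We use the tasks $\theta=(1,u)$, with $u$ in the thin grid
$$\mathcal U=\Big\{0,\frac1k,\dots,1\Big\}\times\Big\{0,\frac1k,\dots,\frac{L-1}k\Big\}^{d-1},\qquad T=|\mathcal U|\asymp kL^{d-1}.$$
Write inputs as $x=(x_0,x')$, with $x'=(x_1,\dots,x_d)$.

A set of inputs partitions $\mathcal U$ into *cells* of tasks with identical labels. Let $\kappa(n)$ be the expected number of cells for $n$ random inputs.

**Lemma 1.** *There is $c>0$ such that, if $0<\eta\le1$ and*
$$\eta^2\sum_i\min\Big\{T,\ \frac{n_i\,\kappa(n_i)\log(eT)}k\Big\}\le c\,T^2,$$
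*then $R_1(\mathbf n)\ge c\eta/\sqrt{kT}$.*

*Proof.* Cut each grid line parallel to the first axis into blocks of $q+1$ consecutive points, with adjacent blocks sharing an endpoint. For block $j$, with points $u_{j0},\dots,u_{jq}$, define
$$\mu_j=2^{-q}\sum_{l=0}^q(-1)^l\binom ql\delta_{u_{jl}},\qquad\psi_j(x)=\int\operatorname{sign}(x_0+u\cdot x')\,d\mu_j(u).$$

Let $\nu_0$ be uniform on $\mathcal U$. For independent random signs $\sigma_j$, put
$$\nu_\sigma=\nu_0+\frac\eta T\sum_j\sigma_j\mu_j.$$
This is a probability measure that gives mass at least $1/(2T)$ to every point.

Let $G_\sigma$ be the equal mixture of $\nu_\sigma$ and the image of $\nu_0$ under $\theta\mapsto-\theta$. Its mean label is
$$g_\sigma=\frac\eta{2T}\sum_j\sigma_j\psi_j .$$

*Size of the signal.* Consider the event that $-2d\le x_0\le-d$, $x_1>3d$, and $|x_i|\le1$ for $i\ge2$. It has positive probability. On it, the label changes sign once along each of the $L^{d-1}$ lines.

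If the change is between positions $l$ and $l+1$ of block $j$, then $|\psi_j(x)|=2^{1-q}\binom{q-1}l\ge2^{1-q}$. Khintchine's inequality gives
$$\mathbb E\Big\|\sum_j\sigma_j\psi_j\Big\|_1\gtrsim L^{(d-1)/2}\asymp\sqrt{T/k}. \tag{13}$$

*Near orthogonality.* Let $\alpha(u,u')$ be the angle between $(1,u)$ and $(1,u')$. The corresponding labels have correlation $1-2\alpha/\pi$, so
$$\langle\psi_i,\psi_j\rangle=-\frac2\pi\iint\alpha\,d\mu_i\,d\mu_j .$$

For $u,u'\in[0,1]^d$, the function $\alpha^2$ is smooth and comparable to $|u-u'|^2$, and its gradient is $O(|u-u'|)$. By the chain rule, the $q$-th derivatives of $\alpha$ are $O(|u-u'|^{1-q})$.

Integration against $\mu_i$ is a $q$-th finite difference with step $1/k$. If blocks $i$ and $j$ are at distance $\rho_{ij}$, it follows that
$$|\langle\psi_i,\psi_j\rangle|\lesssim k^{-1}(1+k\rho_{ij})^{-(d+1)}.$$
For nearby blocks, this bound uses only $\alpha\lesssim1/k$.

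The rows of the Gram matrix thus have absolute sums $O(1/k)$. So $\sum_j\langle f,\psi_j\rangle^2\le C/k$ for every classifier $f$. For fixed $f$, the sum $\sum_j\sigma_j\langle f,\psi_j\rangle$ is therefore sub-Gaussian with variance proxy $C/k$.

Let $\hat f$ be the learned classifier, and $\mathcal I$ the mutual information between $\sigma$ and the data. The Donsker–Varadhan inequality, used as in Xu and Raginsky (2017), gives
$$\mathbb E\Big\langle\hat f,\sum_j\sigma_j\psi_j\Big\rangle\le\sqrt{2C\,\mathcal I/k}. \tag{14}$$

*Information.* The signs are independent, so $\mathcal I\le\sum_jI(\sigma_j;\text{data}\mid\sigma_{-j})$. Each term is at most the expected Kullback–Leibler divergence caused by flipping $\sigma_j$. This divergence adds over tasks, and for each task it is at most the $\chi^2$ divergence.

Fix the $n$ inputs of one task. The label vector of a cell $\Omega$ has probability at least $|\Omega|/(4T)$. Flipping $\sigma_j$ changes that probability by $(\eta/T)|\mu_j(\Omega)|$.

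Now $|\mu_j(\Omega)|\le1$, and it vanishes unless block $j$ meets $\Omega$ and is split between cells. Each point lies in at most two blocks. The sum over $j$ of the $\chi^2$ divergences is therefore at most
$$\frac{8\eta^2}T\,\Sigma,\qquad\Sigma=\sum_{u\in\mathcal U}\frac{1\{u\text{ lies in a split block}\}}{|\mathrm{cell}(u)|}\le T .$$

To bound $\mathbb E\Sigma$, single out one input $x$, and condition on everything except $x_0$. If $x$ splits a block containing $u$, then
$$|x_0+u\cdot x'|\le h:=q|x_1|/k.$$

Let $\Omega'$ be the cell of $u$ for the other $n-1$ inputs. Let $N_+(u)$ and $N_-(u)$ count the points $u'\in\Omega'$ with $u'\cdot x'\ge u\cdot x'$ and $u'\cdot x'\le u\cdot x'$, respectively. If $x$ gives $u$ the label $\pm1$, then $|\mathrm{cell}(u)|\ge N_\pm(u)$.

The density of $x_0$ is at most one. The expected contribution of $x$ and $\Omega'$ to $\Sigma$ is thus at most
$$h\sum_{u\in\Omega'}\Big(\frac1{N_+(u)}+\frac1{N_-(u)}\Big)\le2h\log(eT).$$
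Summing over cells and inputs gives $\mathbb E\Sigma\lesssim n\kappa(n)\log(eT)/k$.

The hypothesis of the lemma now yields $\mathcal I\lesssim cT$. For small $c$, the bound in (14) is at most half of the bound in (13). The expectation of (12) is then at least a constant times $(\eta/T)\sqrt{T/k}$. ∎

### D.2 Lower bound in Theorem 3

Mix $\theta$ and $-\theta$ with weights $\frac12\pm c/\sqrt m$. As in B.5, the sign cannot be reliably identified, so (12) is at least of order $m^{-1/2}$. This suffices when $n>m$.

For $n\le m$, take $L=\lceil(m/n)^{1/(2d+1)}\rceil$ and $k=qnL$, so that $T\asymp nL^d$.

The grid is covered by $qn$ cubes of side $1/(qn)$. The hyperplane of a random input meets a given cube with probability $O(1/n)$, and $N$ hyperplanes cut a cube into at most $(1+N)^d$ regions. A binomial variable with bounded mean has bounded $d$-th moment, so $\kappa(n)\lesssim n$.

The sum in Lemma 1 is then
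$$O\Big(\frac{mn\log2mn}L\Big)=O(T^2\log2mn).$$
The lemma applies with $\eta^2\asymp1/\log2mn$, and gives
$$R_1(m,n)\gtrsim\frac\eta{nL^{(d+1)/2}}\asymp\frac\eta n\Big(\frac nm\Big)^\beta .\qquad∎$$

### D.3 Proof of Theorem 4(c)

Let $\rho=b^{1/(8(K+1))}$. One of the $K+1$ intervals $(\rho^{2j},\rho^{2j+2})$, $0\le j\le K$, contains no task size. Take $k=q\lceil\rho^{2j+1}\rceil\lesssim b^{1/4}$ and $L=1$. Then $T=k+1$ and $\kappa(n)\le n+1$.

Sizes below the interval satisfy $n_i\kappa(n_i)/k\lesssim n_i/\rho$. Sizes above it satisfy $T\lesssim n_i/\rho$. The sum in Lemma 1 is therefore $O(b\log b/\rho)$.

We may take $\eta^2=c'k^2\rho/(b\log b)$, which is at most one for small $c'$. The lemma gives $R_1\gtrsim\sqrt{\rho/(b\log b)}$. ∎

## Appendix E. Lower bound for sequential allocation

We prove Theorem 4(b) by bounding (12).

**Construction.** Use the tasks $\theta=(\cos\pi t,\sin\pi t,0,\dots,0)$, with $t\in(0,1)$. Each input determines a cut point $z$, uniform on $(0,1)$. Its label is $\operatorname{sign}(t-z)$ times a sign that depends only on the input.

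Let $J=\lceil\frac14\log_2b\rceil$ and $\varepsilon=c_0\sqrt{J/b}$. For $1\le j\le J$ and $0\le l<2^j$, let $\psi_{jl}$ be the tent function of height one on $[l2^{-j},(l+1)2^{-j}]$. With $\sigma_{jl}$ independent and uniform on $[-1,1]$, put
$$F(z)=z+g_\sigma(z),\qquad g_\sigma=\varepsilon\sum_{j,l}\sigma_{jl}\psi_{jl}.$$
For small $c_0$, $F$ is a distribution function with density in $[\frac12,\frac32]$.

With probability $1/2$, a task has $t\sim F$. Otherwise $t$ is uniform and $\theta$ is replaced by $-\theta$. Tell the learner which case occurs. Tasks of the second kind carry no information about $\sigma$. Up to a known sign, the mean label at cut point $z$ is $g_\sigma(z)$.

**Size of the signal.** The sum $\sum_{j,l}\psi_{jl}(z)^2$ is at most $J$, and has mean $J/3$. By Khintchine's inequality,
$$\mathbb E\|g_\sigma\|_1\ge c\,\varepsilon\sqrt J. \tag{15}$$

**Reduction to Fisher information.** Fix a test input with cut point $z_0$. Let $\hat f\in\{\pm1\}$ be the prediction there, multiplied by the known sign.

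For a uniform variable $\sigma$ on $[-1,1]$, integration by parts gives $\mathbb E[\sigma h(\sigma)]=\mathbb E[\frac12(1-\sigma^2)h'(\sigma)]$. Apply this in each coordinate to $\mathbb E[\hat f\mid\sigma]$, and then use Cauchy–Schwarz:
$$\mathbb E[\hat f\,g_\sigma(z_0)]\le\varepsilon\,\mathbb E_\sigma\sqrt{\mathcal J(\sigma,z_0)}. \tag{16}$$
Here $\mathcal J$ is the Fisher information of the data in the direction
$$v_{jl}=\tfrac12(1-\sigma_{jl}^2)\psi_{jl}(z_0).$$
Differentiation is justified because the likelihood ratio to $\sigma=0$ is a uniformly bounded polynomial in $\sigma$, of degree at most $b$.

Moving in direction $v$ changes $F$ at the rate $\varepsilon\Phi$, where $\Phi=\sum_{j,l}v_{jl}\psi_{jl}$.

**Information in one label.** Given the past, the parameter $t$ of the chosen task has law $F$ conditioned on an interval $(a,a')$, of length $h$. The new label is informative only if its cut point $z$ falls in this interval. It is then a Bernoulli variable with parameter
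$$\rho=\frac{F(z)-F(a)}{F(a')-F(a)}.$$
Differentiating $\rho$ shows that the conditional Fisher information is at most $4\varepsilon^2N(\Phi)^2$, where
$$N(\Phi)^2=\int_a^{a'}\frac{\big[\Phi(z)-(1-\rho)\Phi(a)-\rho\,\Phi(a')\big]^2}{(z-a)(a'-z)}\,dz .$$
The seminorm $N$ does not depend on $z_0$.

For each $z$, the bracket is nonzero for at most three tents of level $j$. For each of them, it is $O(\min\{1,2^j\min(z-a,a'-z)\})$. Therefore
$$2^{-j}\sum_lN(\psi_{jl})^2\lesssim\frac1{2^jh}\int_0^{h/2}\min(1,2^ju)^2\,\frac{du}u\lesssim
\begin{cases}2^jh,&2^jh\le1,\\[2pt] \dfrac{1+\log(2^jh)}{2^jh},&2^jh>1.\end{cases}$$
The square roots of these bounds have a bounded sum over $j$, uniformly in $h$.

At level $j$, the function $\Phi$ involves only the tent containing $z_0$, with a coefficient of at most one. Minkowski's inequality gives
$$\big(\mathbb E_{z_0}N(\Phi)^2\big)^{1/2}\le\sum_j\Big(2^{-j}\sum_lN(\psi_{jl})^2\Big)^{1/2}\le C .$$

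**Conclusion.** This bound holds for every history, whichever task is chosen. The conditional Fisher informations add over the at most $b$ labels, and the law of the data does not depend on $z_0$. So $\mathbb E_{z_0}\mathcal J\le C\varepsilon^2b$.

Averaging (16) over the test input gives
$$\mathbb E[\hat f\,g_\sigma(z_0)]\le C\varepsilon^2\sqrt b=Cc_0\,\varepsilon\sqrt J .$$
For small $c_0$, this is at most half of the bound in (15). The excess error (12) is therefore at least a constant times $\varepsilon\sqrt J\asymp\log b/\sqrt b$. ∎
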